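# The Pooling Floor at Finite β: Sharp Limits for the Credal Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal information bottleneck (CIB) compresses an input for the worst of $m$ environments, while the pooled information bottleneck (IB) compresses it for their mixture. Loi et al. (2026) separate the two through a distortion floor that no pooled-efficient encoder can cross. However, this floor counts only exact ties in the pooled labeling law, and on a countable input space it is zero for almost every mixture. We replace it with a two-sided law that holds at a finite tradeoff parameter $\beta$, for every source with $n$ classes. We prove that *every near-optimal pooled encoder carries essentially the information of order $\beta$ labels drawn from the pooled law*. Up to logarithmic factors in its value and argument, the distortion $\Phi(k)$ of $k$ such labels therefore determines the distortion of pooled IB. We also find the worst-case distortion of CIB. It is at most $mn/\beta$ when the input marginals agree. When they differ by $\tau$ in total variation, it is at most $(\tau m(n-1)/2+o(1))\ln\beta/\beta$, and this constant is exact. Consequently, CIB beats pooled IB by a polynomial factor whenever $\Phi(k)\ge ck^{-a}$ for some $a<1$, even if the original floor is zero. The conclusion fails at $a=1$.

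## 1 Introduction

A compressed representation must often serve several environments whose labeling laws disagree. The usual approach applies the IB (Tishby et al., 2000) to a mixture of the environments. The CIB of Loi et al. (2026) instead minimizes the largest of their rate–distortion Lagrangians. The main theorem of that work has three parts. Pooled-efficient encoders have worst-environment distortion at least a floor $\mathcal D^{\rm pool}_{\boldsymbol\lambda}$. Minimizers of CIB have vanishing distortion, at most $R_T/\beta$ when the tuple of labeling laws has finite entropy $R_T$. The two objectives thus separate when the floor is positive.

**Key Issues.** The floor is positive only if inputs with different labeling laws have *exactly* the same pooled law. In the colored benchmark of Loi et al., any departure from equal pooling weights lowers it from about $0.2$ bits to zero (Section 5). Yet an encoder with finite $\beta$ should have almost as much trouble with near ties as with exact ones. On the CIB side, $R_T$ is infinite for continuous sources, and the available quantization bound has no matching converse. Hence, *the open question is how much distortion each objective actually incurs at a given $\beta$.*

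**Our Approach.** We compare pooled encoders with a reference code that draws $k$ independent labels from the pooled law. Its distortion $\Phi(k)$, which we call the *pooling profile*, involves no optimization and decreases to the original floor. We show that a sample much longer than $\beta$ contains nearly everything a near-optimal encoder retains. Conversely, the encoder retains nearly everything in a sample much shorter than $\beta$.

**Technical Challenges.** *The first challenge is to limit what an unknown optimizer retains about targets it was not trained for.* We make no regularity assumption, so the singularity of the Kullback–Leibler (KL) divergence at the boundary of the simplex must be controlled. We do so by adding complex Gaussian noise to the square root of the decoder (Lemma 7). *The second challenge is that a minimax objective leaves slack in environments with low rate.* We bound this slack by switching, input by input, between a refinement of the given code and a fixed quantizer.

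**Summary of Novel Contributions**

❶ We prove that near-optimal IB encoders are equivalent to samples of order $\beta$ labels, with a nearly optimal constant (Theorem 2).

❷ We derive additive and multiplicative two-sided bounds on the distortion of pooled IB in each environment (Theorem 3(i)).

❸ We determine the worst-case distortion of CIB, including its leading constant under covariate shift (Theorem 3(ii) and Proposition 4).

❹ We extend the separation from positive floors to all profiles $\Phi(k)\ge ck^{-a}$ with $a<1$, which is the largest possible range of exponents (Theorem 3(iii)).

**Summary of Impact.** The advantage of CIB does not depend on exact coincidences in the data. It arises when pooled labels reveal the environment-specific laws slowly, and the pooling profile measures how slowly.

## 2 Related Work

**Sufficiency in the Information Bottleneck.** Harremoës & Tishby (2007) observed that the IB can be reduced to a sufficient statistic of the input. Armstrong (2026) proves this on standard Borel spaces. His Remark 14 shows that an $\varepsilon$-optimal encoder spends at most $\varepsilon$ nats beyond that statistic, which is the $k=\infty$ case of the first inequality in our Theorem 2. Tavakoli & Bose (2026) bound the change in the optimal IB *value* when the statistic is approximately sufficient. The reading of $\beta$ as a sample size goes back to Slonim & Weiss (2002), who relate IB fixed points to those of a multinomial mixture likelihood. *These results do not bound the resolution at which every near-optimal encoder sees the sufficient statistic.*

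**Compression for Several Environments.** The closest work is Loi et al. (2026), whose setting we adopt. Besides their Theorem 2, their Theorem 11(c) gives the distortion bound $(m(n-1)+o(1))\ln\beta/\beta$ once its grid is optimized. We replace the coefficient by the exact value $\tau m(n-1)/2$, and remove the logarithm when $\tau=0$. Dikshtein et al. (2022) study a compound IB with fixed marginals, and Stiles & Wornell (2026) study the regret of surrogate objectives for Gaussian tasks.

**Rate–Distortion and Estimation Tools.** We use the classical Gibbs form of the rate–distortion Lagrangian (Csiszár, 1974; Rose, 1994). For squared error, the stability condition of Rose et al. (1990) gives a distortion bound of order dimension over $\beta$, of which (14) is a KL analogue. We also use the two-point method of Le Cam (1973), standard comparisons of KL and Hellinger loss (Yang & Barron, 1999), and companded grids on the simplex (see Adler et al., 2022). Our lower bounds rely on Clarke & Barron (1994).

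## 3 Preliminary Notions

**Environments and Encoders.** Logarithms are natural. Input and code spaces are standard Borel, and the label set $\mathcal Y$ has $n\ge2$ elements and probability simplex $\Delta$. Environment $i\in[m]$ has law $P_i(dx,y)=\mu_i(dx)\,p_i(y\mid x)$. An encoder is a Markov kernel $e(dz\mid x)$. With $I_i$ denoting mutual information in environment $i$, put
$$\delta_i(e)=I_i(X;Y\mid Z),\qquad \mathcal D(e)=\max_i\delta_i(e),\qquad \tau=\max_{i,j}d_{\rm TV}(\mu_i,\mu_j).$$

**Credal and Pooled Objectives.** Fix weights $\lambda_i>0$ summing to one. Let $P_{\boldsymbol\lambda}=\sum_i\lambda_iP_i$, with input marginal $\mu_{\boldsymbol\lambda}$ and labeling law $\bar T(x)\in\Delta$, the *pooled target*. The two objectives are
$$F_\beta(e)=\max_i\big[I_i(X;Z)+\beta\delta_i(e)\big],\qquad L_\beta(e)=I_{\boldsymbol\lambda}(X;Z)+\beta I_{\boldsymbol\lambda}(X;Y\mid Z).$$
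The second differs from $I_{\boldsymbol\lambda}(X;Z)-\beta I_{\boldsymbol\lambda}(Z;Y)$ by a constant. Their infima $F_\beta^\star$ and $L^\star_\beta$ are finite, and an *$\varepsilon$-minimizer* is an encoder within $\varepsilon$ of the infimum. The floor of Loi et al. is $\mathcal D^{\rm pool}_{\boldsymbol\lambda}=\max_iI_i(X;Y\mid\bar T(X))$.

## 4 Pooled and Credal Bottlenecks at Finite β

Section 4.1 identifies what a pooled encoder retains. Section 4.2 states the main theorem, and Section 4.3 shows its optimality. Appendix A contains the proofs.

### 4.1 The Pooling Profile

**Definition 1** (*Pooling profile*)**.** Given $X$, let $\bar Y^k=(\bar Y_1,\dots,\bar Y_k)$ be independent draws from $\bar T(X)$, independent of all other variables. The pooling profile is
$$\Phi_i(k)=I_i(X;Y\mid\bar Y^k),\qquad\Phi(k)=\max_i\Phi_i(k).$$

The infinite sample determines $\bar T(X)$, and is independent of $Y$ given $\bar T(X)$. Martingale convergence therefore gives
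$$\Phi_i(k)\downarrow I_i(X;Y\mid\bar T(X)),\qquad \Phi(k)\downarrow\mathcal D^{\rm pool}_{\boldsymbol\lambda}.\tag{1}$$

**Theorem 2** (Label equivalence)**.** *Let $\beta>0$, and let $Z$ be the code of an $\varepsilon$-minimizer of $L_\beta$. For all integers $k\ge3\beta$ and $l\ge0$,*
$$I_{\boldsymbol\lambda}(X;Z\mid\bar Y^k)\le\varepsilon+\frac{n\beta}{2(k-2\beta)},\qquad I_{\boldsymbol\lambda}(X;\bar Y^l\mid Z)\le\frac l\beta\big(\sqrt n+\sqrt\varepsilon\big)^2.\tag{2}$$

This theorem involves only $P_{\boldsymbol\lambda}$, so it applies to any ordinary IB problem with finitely many classes.

### 4.2 Floor, Achievability and Separation

**Theorem 3** (Finite-β limits of pooled IB and CIB)**.** *The following hold for every family of environments.*

*(i)* ***Two-sided pooling floor.*** *Let $e$ be an $\varepsilon$-minimizer of $L_\beta$. For every $i$ and all integers $k\ge3\beta$, $l\ge0$,*
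$$\Phi_i(k)-\frac1{\lambda_i}\Big(\varepsilon+\frac{n\beta}{2(k-2\beta)}\Big)\ \le\ \delta_i(e)\ \le\ \Phi_i(l)+\frac{l(\sqrt n+\sqrt\varepsilon)^2}{\lambda_i\beta}.\tag{3}$$
*Moreover, for each $A\ge1$ there is $C=C(n,A)$ such that, for $\beta\ge C$ and $\xi_i=(\varepsilon+\beta^{-A})/\lambda_i$,*
$$\frac{\Phi_i(\lceil\beta\ln^5\beta\rceil)}{C\ln\beta}-\xi_i\ \le\ \delta_i(e)\ \le\ C\ln\beta\,\Big[\Phi_i\big(\lfloor\beta/\ln^2\beta\rfloor\big)+\xi_i\Big].\tag{4}$$

*(ii)* ***Optimal achievability.*** *Let $e^\star$ be an $\varepsilon$-minimizer of $F_\beta$. If $\tau=0$, then for every $\beta>0$,*
$$\mathcal D(e^\star)\le\frac{(\sqrt{mn}+\sqrt\varepsilon)^2}{\beta}.\tag{5}$$
*For arbitrary $\tau$, there is $C=C(m,n)$ such that, for $\beta\ge C$,*
$$\mathcal D(e^\star)\le\frac{\tau m(n-1)}2\,\frac{\ln\beta}\beta+\frac{C\ln\ln\beta+2\varepsilon}\beta.\tag{6}$$

*(iii)* ***Separation without a positive floor.*** *Suppose $\Phi(k)\ge ck^{-a}$ for all $k\ge1$, where $c>0$ and $0\le a<1$. Let $e_\beta$ be $O(\beta^{-a'})$-minimizers of $L_\beta$ for some $a'>a$, and let $e_\beta^\star$ be $O(\ln\beta)$-minimizers of $F_\beta$. Then, as $\beta\to\infty$,*
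$$\frac{\mathcal D(e^\star_\beta)}{\mathcal D(e_\beta)}=O\big(\beta^{a-1}\ln^7\beta\big)\longrightarrow0.$$

Taking $\varepsilon=0$ and $k\to\infty$ in (3) recovers the floor of Loi et al. for minimizers of the pooled objective. Taking also $l=\lfloor\sqrt\beta\rfloor$ shows that their floor is the exact limit of $\mathcal D(e_\beta)$ along any family of $o(1)$-minimizers, whether or not $\bar T(X)$ is discrete.

When that limit is zero, (4) gives the decay exponent. If $\Phi(k)=k^{-a+o(1)}$ for any $a\geq0$, then $O(\beta^{-a'})$-minimizers with $a'>a$ satisfy $\mathcal D(e_\beta)=\beta^{-a+o(1)}$. By (1), a positive floor is the case $a=0$ of (iii).

### 4.3 Optimality

**Proposition 4** (Matching examples)**.** *Fix $m,n\ge2$. All limits are as $\beta\to\infty$.*

*(a) There are a source and $o(1)$-minimizers of $L_\beta$ for which $I_{\boldsymbol\lambda}(X;Z\mid\bar Y^k)\to\frac{n-1}2\ln(1+s)$ whenever $\beta/k\to s\in(0,\infty)$.*

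*(b) There is a source with $\Phi(k)\sim\frac{n-1}{2k}$ and $F_\beta=L_\beta$.*

*(c) There is a source with $\tau=0$ for which all $o(1)$-minimizers of $F_\beta$ satisfy $\liminf\beta\mathcal D(e_\beta^\star)\ge m(n-1)/2$.*

*(d) For each $\tau\in(0,1)$, there is a source with this value of $\tau$ for which all $o(1)$-minimizers of $F_\beta$ satisfy*
$$\mathcal D(e_\beta^\star)\sim\frac{\tau m(n-1)}2\,\frac{\ln\beta}\beta.$$

By (a), with $s\downarrow0$, the coefficient $n/2$ in (2) cannot be lowered below $(n-1)/2$. By (b), separation can fail at $a=1$. By (c), the bound (5) is tight within the factor $2n/(n-1)$. By (d), the leading term of (6) is exact.

## 5 Analytical Examples

**Objectives.** We address three questions: ❶ How often does the original floor vanish? ❷ Does its effect survive a small change of the pooling weights? ❸ Can CIB win at all large $\beta$ when the floor is zero?

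**Generic pooling weights.** The first question has a simple answer for discrete inputs.

**Proposition 5.** *If the input space is countable, then $\mathcal D^{\rm pool}_{\boldsymbol\lambda}=0$ for Lebesgue-almost every $\boldsymbol\lambda$.*

**The colored benchmark.** With equiprobable digit groups, the Colored-MNIST model of Loi et al. has four input types.

| Type | $\mu_1$ | $\mu_2$ | $p_1(1\mid x)$ | $p_2(1\mid x)$ |
|---|---|---|---|---|
| 1 | 0.35 | 0.35 | 1/28 | 1/28 |
| 2 | 0.15 | 0.15 | 3/4 | 3/4 |
| 3 | 0.35 | 0.15 | 27/28 | 1/4 |
| 4 | 0.15 | 0.35 | 1/4 | 27/28 |

For $\boldsymbol\lambda=(\frac12+\gamma,\frac12-\gamma)$ with $|\gamma|\le\frac14$, the pooled probabilities of label 1 are
$$\tfrac1{28},\qquad\tfrac34,\qquad\tfrac34+\tfrac{3\gamma}{5+4\gamma},\qquad\tfrac34-\tfrac{3\gamma}{5-4\gamma}.$$
At $\gamma=0$ the floor is $D_0=0.35\,[H_b(1/4)-H_b(1/28)]\approx0.206$ bits, where $H_b$ is binary entropy. For every $\gamma\ne0$ the four values are distinct and the floor is zero. In contrast, if $\gamma$ may depend on $\beta$, all $o(1)$-minimizers of $L_\beta$ satisfy
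$$\mathcal D(e_\beta)\to D_0\ \text{ if }\beta\gamma^2\to0,\qquad\mathcal D(e_\beta)\to0\ \text{ if }\beta\gamma^2\to\infty.$$

For the first limit, let $k\to\infty$ with $k\gamma^2\to0$. The sample identifies type 1, while its laws under types 2–4 merge in total variation by Pinsker's inequality. Hence $\Phi_i(k)\to D_0$, and we apply (3) with $\beta\ll k\ll\gamma^{-2}$ and $l=\lfloor\sqrt\beta\rfloor$. For the second, take $\gamma^{-2}\ll l\ll\beta$. The sample mean then identifies the type with probability tending to one, so $\Phi_i(l)\to0$.

**A polynomial gap with zero floor.** Let $X$ be uniform on $[-1,1]$ in two equally weighted environments, with binary labels and $p_{1,2}(1\mid x)=\frac12+(x^3\pm x)/8$. The pooled target $\frac12+x^3/8$ is injective, so the floor is zero. Also $R_T=\infty$.

For $|x|\le k^{-1/6}$, the laws of $\bar Y^k$ at $x$ and $-x$ have KL divergence at most $4kx^6/15$, and hence total variation distance below $1/2$. The two-point inequality (18), with $X'=-X$, gives $\Phi(k)\ge ck^{-1/2}$. By (4), all $O(1/\beta)$-minimizers of the pooled objective have distortion at least $\beta^{-1/2-o(1)}$. By (5), all $\varepsilon$-minimizers of CIB have distortion at most $(2+\sqrt\varepsilon)^2/\beta$.

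## 6 Conclusions

We described the cost of pooling at finite $\beta$ through the distortion of a sample of pooled labels.

**Summary of technical results.** The pooling profile determines both the limit and the decay exponent of the distortion of pooled IB. The worst-case distortion of CIB is of order $1/\beta$ without covariate shift, and is asymptotic to $\frac12\tau m(n-1)\ln\beta/\beta$ with it. The objectives separate for every profile exponent below one.

**Limitations and Future Directions.** We have not optimized the logarithmic powers in (4), the second-order term in (6), or the constant in (5). For a particular discrete source, the bound $(R_T+\varepsilon)/\beta$ of Loi et al. can be smaller than our source-independent bounds. All results concern population objectives, with $\varepsilon$ measured against unrestricted encoders.

# Supplementary Material

## A Proofs

### A.1 Conventions and technical background

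**Conventions.** We write $e_x=e(\cdot\mid x)$, abbreviate $\bar T(X)$ to $\bar T$, and write $\delta_i(V)$ for the distortion of a code $V$. The Hellinger distance $h(t,q)=\|\sqrt t-\sqrt q\|_2$ satisfies
$$d_{\rm TV}\le h,\qquad h^2\le\min\{2,\mathrm{KL}\},\qquad h(t^{\otimes l},q^{\otimes l})\le\sqrt l\,h(t,q).$$
Let $\varphi(a,b)=a\ln(a/b)-a+b\ge0$, with $\varphi(0,b)=b$ and $\varphi(a,0)=\infty$ for $a>0$.

**Key identities.** We use four standard facts.

(a) *Variational bounds.* For any law $\rho$ and decoder $q$, we have $I(X;Z)\le\mathbb E\,\mathrm{KL}(e_X\|\rho)$ and $I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|q(Z))$. Equality holds for the code marginal and the Bayes decoder, respectively.

(b) *Gibbs identity.* If $w\ge0$ is bounded, $\int w\,d\rho>0$ and $g=w\rho/\int w\,d\rho$, then for every law $P$,
$$\mathrm{KL}(P\|\rho)-\mathbb E_P\ln w=\mathrm{KL}(P\|g)-\ln\int w\,d\rho.\tag{7}$$

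(c) *Normalization.* For $t\in\Delta$ and nonzero $u\in\mathbb R_+^n$, the inequality $\ln x\le x-1$ gives
$$\mathrm{KL}\big(t\,\big\|\,u/\|u\|_1\big)\le\sum_y\varphi(t_y,u_y).\tag{8}$$

(d) *Logarithms and square roots.* For $a,b>0$,
$$\sqrt a\,|\ln(a/b)|\le\big(2+|\ln(a/b)|\big)\,|\sqrt a-\sqrt b|.\tag{9}$$
Indeed, for $x=\ln(a/b)$ we have $|1-\exp(-x/2)|\ge1-\exp(-|x|/2)\ge|x|/(2+|x|)$.

### A.2 Gibbs form and Gaussian smoothing

Consider one input law, targets $t_1(X),\dots,t_J(X)\in\Delta$, and weights $b_1,\dots,b_J>0$. With $q_j(Z)=\mathbb E[t_j(X)\mid Z]$, define
$$G_b^\star=\inf_e\Big[I(X;Z)+\sum_jb_j\,\mathbb E\,\mathrm{KL}\big(t_j(X)\|q_j(Z)\big)\Big].$$
For a law $r$ on $\Delta^J$, let
$$S^b_r(t)=\int\exp\Big(-\sum_jb_j\mathrm{KL}(t_j\|q_j)\Big)\,r(dq).$$
The pooled value $L_\beta^\star$ is the case $J=1$, $t_1=\bar T$, $b_1=\beta$.

**Lemma 6** (Classical Gibbs form)**.** *$G_b^\star=\inf_r\mathbb E[-\ln S^b_r(t(X))]$.*

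*Proof.* Given an encoder, apply (7) with $P=e_x$, with $\rho$ the code marginal, and with $w(z)=\exp(-\sum_jb_j\mathrm{KL}(t_j(x)\|q_j(z)))$. Its objective is at least $\mathbb E[-\ln S_r^b]$, where $r$ is the law of $(q_j(Z))_j$.

Conversely, suppose $r$ makes this expectation finite. Encode $x$ as $q\in\Delta^J$ with density $\exp(-\sum_jb_j\mathrm{KL}(t_j(x)\|q_j))/S_r^b(t(x))$ relative to $r$. By fact (a) and (7), the objective is at most $\mathbb E[-\ln S_r^b]$. □

**Lemma 7** (Gaussian smoothing)**.** *Let $\beta,\sigma>0$ and $q\in\Delta$. Let $\zeta_y$ be independent circular complex Gaussians with $\mathbb E|\zeta_y|^2=1$, and put*
$$u_y=\big|\sqrt{q_y}+\sqrt{\sigma/\beta}\,\zeta_y\big|^2,\qquad\tilde q=u/\|u\|_1.$$
*The following hold for every $t\in\Delta$. If $0<\theta<1$ and $\sigma=(1-\theta)/\theta$, then*
$$\exp\big(-\theta\beta\,\mathrm{KL}(t\|q)\big)\le\exp(n\sigma)\,\mathbb E\exp\big(-\beta\,\mathrm{KL}(t\|\tilde q)\big).\tag{10}$$
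*If $0<s\le1/3$ and $\sigma=s/(2-4s)$, then*
$$\Big(\sum_yt_y^{1-s}q_y^s\Big)^{\beta/s}\le\exp(n\sigma)\,\mathbb E\exp\big(-\beta\,\mathrm{KL}(t\|\tilde q)\big).\tag{11}$$

*Proof. Reduction to one coordinate.* Fix $p\in\mathbb R_+^n$, and shift the Gaussian means from $\sqrt{q_y}$ to $\sqrt{p_y}$. The shifted law has KL divergence $(\beta/\sigma)\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$ from the original law. Under it, $\mathbb Eu_y=p_y+\sigma/\beta$. Also $\mathbb E\ln u_y\ge\ln p_y$, because $\ln|z|$ is subharmonic on $\mathbb C$ and the noise is circular. Thus $\mathbb E\varphi(t_y,u_y)\le\varphi(t_y,p_y)+\sigma/\beta$. Applying (7) and (8), and optimizing over $p$, gives
$$-\ln\mathbb E\exp\big(-\beta\,\mathrm{KL}(t\|\tilde q)\big)\le n\sigma+\beta\sum_yc_\sigma(t_y,q_y),\tag{12}$$
where
$$c_\sigma(a,b)=\inf_{p\ge0}\Big[\frac{(\sqrt p-\sqrt b)^2}\sigma+\varphi(a,p)\Big].$$

*Proof of (10).* Choose $\sqrt p=\theta\sqrt b+(1-\theta)\sqrt a$. Then $(\sqrt p-\sqrt b)^2/\sigma+p=\theta b+(1-\theta)a$ and $p\ge b^\theta a^{1-\theta}$. Hence $c_\sigma(a,b)\le\theta\varphi(a,b)$, and (12) gives (10).

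*Proof of (11).* It suffices to show
$$c_\sigma(a,b)\le\frac{a-a^{1-s}b^s}s+b-a.\tag{13}$$
Indeed, summing (13) over coordinates gives $(1-\sum_yt_y^{1-s}q_y^s)/s\le-\frac1s\ln\sum_yt_y^{1-s}q_y^s$.

For $a=0$, take $p=b$. Otherwise, by homogeneity, assume $a=1$ and $b=v^2$ with $v\ge0$. Let $w=w(v)>0$ solve $v=(1+\sigma)w-\sigma/w$. This function is smooth and increasing, with $w(1)=1$. We take $p=w^2$ and must prove $f\ge0$, where
$$f(v)=\frac{1-v^{2s}}s+v^2-\frac{(w-v)^2}\sigma-w^2+2\ln w.$$
We have $f(1)=0$. Since $(w-v)/\sigma=1/w-w$, the terms involving $w'$ cancel on differentiation. For $v>0$ this leaves
$$\frac w2f'(v)=1+\sigma(p-1)-p^s\big(1+\sigma(1-1/p)\big)^{2s-1}.$$
As $\sigma\le1/2$, the sign of $f'(v)$ is that of
$$g(p)=\ln\big(1+\sigma(p-1)\big)+(1-2s)\ln\big(1+\sigma(1-1/p)\big)-s\ln p.$$

For $p\le1$, use $\ln(1+x)\le x$, $(1-2s)\sigma=s/2$ and $\sigma\ge s/2$ to get
$$g(p)\le\frac s2\Big(p-\frac1p-2\ln p\Big)\le0.$$
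For $p\ge1$, the identity $\sigma=\frac s2(1+4\sigma)$ gives
$$\frac2s\,p\,g'(p)=\frac{(1+4\sigma)p}{1+\sigma(p-1)}+\frac1{p+\sigma(p-1)}-2.$$
If $p\ge2$, the first fraction is at least $2(1+4\sigma)/(1+\sigma)\ge2$. If $1\le p\le2$, the two fractions have product at least $(1+4\sigma)/(1+\sigma)^2\ge1$, so their sum is at least $2$. Thus $g(p)\ge g(1)=0$ for $p\geq1$.

It follows that $f$ is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$, which proves (13). □

**Lemma 8** (Scaling)**.** *For $0<\theta<1$, we have $G_b^\star\le G_{\theta b}^\star+Jn(1-\theta)/\theta$.*

*Proof.* Given $r$, smooth its $J$ components independently as in (10), with $b_j$ in place of $\beta$. The resulting law $r'$ does not depend on $t$, and satisfies $S_r^{\theta b}(t)\le\exp(Jn(1-\theta)/\theta)\,S_{r'}^b(t)$ for all $t$. Apply Lemma 6. □

### A.3 Label equivalence

*Proof of Theorem 2.* We work under $P_{\boldsymbol\lambda}$. Let $\rho$ be the law of $Z$, let $q(z)$ be its Bayes decoder, and put $\delta=I(X;Y\mid Z)$.

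*Long samples.* Set $s=\beta/k\le1/3$ and $\sigma=s/(2-4s)=\beta/(2(k-2\beta))$. Apply (7) to the law of $Z$ given $\bar Y^k$, with $w(z)=\prod_jq_{\bar Y_j}(z)^s$. Each pair $(Z,\bar Y_j)$ has the law of $(Z,Y)$, so averaging gives
$$I(\bar Y^k;Z)+\beta H(Y\mid Z)\ge-\mathbb E\ln\int\prod_{j=1}^kq_{\bar Y_j}(z)^s\,\rho(dz).$$
Subtract $\beta H(Y\mid X)=-s\,\mathbb E\sum_j\ln\bar T_{\bar Y_j}$, and apply Jensen's inequality conditionally on $X$:
$$\begin{aligned}I(\bar Y^k;Z)+\beta\delta&\ge-\mathbb E\ln\int\prod_{j=1}^k\Big(\frac{q_{\bar Y_j}(z)}{\bar T_{\bar Y_j}}\Big)^s\rho(dz)\\&\ge-\mathbb E\ln\int\Big(\sum_y\bar T_y^{1-s}q_y(z)^s\Big)^k\rho(dz).\end{aligned}$$
Let $r'$ be the law of the smoothed version of $q(Z)$. By (11) and Lemma 6, the last expression is at least
$$-n\sigma-\mathbb E\ln S_{r'}^\beta(\bar T)\ge L_\beta^\star-n\sigma.$$
The Markov chain $\bar Y^k-X-Z$ gives $I(\bar Y^k;Z)=I(X;Z)-I(X;Z\mid\bar Y^k)$. Therefore
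$$I(X;Z\mid\bar Y^k)\le L_\beta(e)-L_\beta^\star+n\sigma\le\varepsilon+n\sigma.$$

*Short samples.* Since $L_{\theta\beta}^\star\le L_\beta(e)-(1-\theta)\beta\delta$, Lemma 8 gives $\beta\delta\le n/\theta+\varepsilon/(1-\theta)$. Taking the infimum over $\theta\in(0,1)$ yields
$$\beta\delta\le(\sqrt n+\sqrt\varepsilon)^2.\tag{14}$$
Finally, $I(X;\bar Y^l\mid Z)=H(\bar Y^l\mid Z)-lH(Y\mid X)\le l\delta$. □

### A.4 The two-sided pooling floor

*Proof of (3).* Let $V,W$ be codes generated from $X$, and let $S\sim\boldsymbol\lambda$ be the environment index. By data processing,
$$\delta_i(W)-\delta_i(V)=I_i(V;Y)-I_i(W;Y)\le I_i(V;Y\mid W)\le I_i(V;X\mid W).$$
Since $(V,W)$ is independent of $S$ given $X$,
$$\lambda_iI_i(V;X\mid W)\le I(V;X\mid W,S)\le I(V;X,S\mid W)=I_{\boldsymbol\lambda}(V;X\mid W).$$
Take $(V,W)=(Z,\bar Y^k)$ and then $(V,W)=(\bar Y^l,Z)$, and apply Theorem 2. □

The multiplicative bound needs two further lemmas. In the rest of this subsection, $\eta=\beta^{-A}$ and $M=2\ln(1/\eta)$. Implied constants and thresholds on $\beta$ depend only on $n$ and $A$.

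**Lemma 9** (Resolution of a pooled encoder)**.** *Let $e$ be an $\varepsilon$-minimizer of $L_\beta$, with pooled Bayes decoder $q$. For large $\beta$,*
$$P_{\boldsymbol\lambda}\big(\beta h^2(\bar T,q(Z))>M\big)=O(\varepsilon+\eta).\tag{15}$$
*Moreover, there is a set $\Omega$ with $\mu_{\boldsymbol\lambda}(\Omega^c)=O(\varepsilon+\eta)$ such that, for $x,x'\in\Omega$,*
$$\beta h^2(\bar T(x),\bar T(x'))\le\ln^{-7/2}\beta\quad\Longrightarrow\quad d_{\rm TV}(e_x,e_{x'})\le\tfrac12.\tag{16}$$

*Proof.* Let $\rho$ be the pooled code marginal, and put $K(t,z)=\exp(-\beta\,\mathrm{KL}(t\|q(z)))$. Suppose a bounded function $w\ge K$ satisfies $\int w(t,z)\rho(dz)\le\exp(\kappa)S_r^\beta(t)$ for some $r$ and all $t$. Let $g_t$ be the law proportional to $w(t,\cdot)\rho$. Then (7) and Lemma 6 give
$$\mathbb E\,\mathrm{KL}(e_X\|g_{\bar T})+\mathbb E\ln\frac{w(\bar T,Z)}{K(\bar T,Z)}=L_\beta(e)+\mathbb E\ln\int w(\bar T,z)\rho(dz)\le\varepsilon+\kappa.\tag{17}$$
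Both terms on the left are nonnegative. We make two choices of $w$.

*Concentration.* Take $w=K+\eta\sqrt K$. By (10) with $\theta=1/2$, the hypothesis holds with $\kappa=\eta\exp(n)$, where $r$ is a mixture of the original and smoothed decoder laws. On the event in (15) we have $K<\eta^2$, so $w/K\ge2$. Thus (17) proves (15).

*Continuity.* Take instead
$$w(t,z)=\prod_{y:\,t_y>0}\Big(\frac{q_y(z)+\eta/\beta}{t_y}\Big)^{\beta t_y}.$$
Normalizing the shifted decoder produces a factor $(1+n\eta/\beta)^\beta$, so the hypothesis holds with $\kappa=n\eta$. Let $\Omega$ consist of those $x$ for which
$$d_{\rm TV}(e_x,g_{\bar T(x)})\le0.01,\qquad e_x\{z:\beta h^2(\bar T(x),q(z))>M\}\le0.01.$$
By (15), (17), and the inequalities of Pinsker and Markov, $\mu_{\boldsymbol\lambda}(\Omega^c)=O(\varepsilon+\eta)$.

Let $x,x'\in\Omega$ satisfy the premise of (16), and write $t=\bar T(x)$, $t'=\bar T(x')$. By the triangle inequality, both $g_t$ and $g_{t'}$ give mass at least $0.98$ to
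$$N=\{z:\beta h^2(t,q(z))\le4M\}.$$
Put $a_y=\max\{t_y,t_y'\}+\eta/\beta$ and $b_y(z)=q_y(z)+\eta/\beta$. Up to a constant independent of $z$, the function $\ln(dg_t/dg_{t'})$ equals
$$\psi(z)=\beta\sum_y(t_y-t_y')\ln\frac{b_y(z)}{a_y}.$$
We have $|t_y-t_y'|\le2\sqrt{a_y}\,|\sqrt{t_y}-\sqrt{t_y'}|$ and $|\ln(a_y/b_y)|\le\ln(2\beta/\eta)$. For $z\in N$ we also have
$$\|\sqrt a-\sqrt{b(z)}\|_2\le h(t,t')+h(t,q(z))\le3\sqrt{M/\beta}.$$
By (9) and Cauchy–Schwarz, uniformly on $N$,
$$|\psi(z)|\le6\big(2+\ln(2\beta/\eta)\big)\sqrt{M\beta}\;h(t,t')=O(\ln^{-1/4}\beta).$$
Thus $g_t(\cdot\mid N)$ and $g_{t'}(\cdot\mid N)$ are within $O(\ln^{-1/4}\beta)$ in total variation. Hence $d_{\rm TV}(e_x,e_{x'})\le0.06+O(\ln^{-1/4}\beta)\le1/2$ for large $\beta$. □

**Lemma 10** (Two-point comparison)**.** *Let $V,W$ be codes, and let $v_x$ be the law of $V$ given $X=x$. In environment $i$, let $X'$ be a conditionally independent copy of $X$ given $W$. Put $\omega=\Pr\big(d_{\rm TV}(v_X,v_{X'})>1/2\big)$. Then*
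$$\delta_i(W)\le\big(2+\ln(2/\eta)\big)\big(16\,\delta_i(V)+4\omega+n\eta\big).$$

*Proof.* Write $t=p_i(\cdot\mid X)$ and $t'=p_i(\cdot\mid X')$. For every $q$,
$$\mathrm{KL}(t\|q)+\mathrm{KL}(t'\|q)\ge\tfrac12h^2(t,t').$$
Take $q$ to be the Bayes decoder of $V$, and integrate against the common part $v_X\wedge v_{X'}$. This gives
$$\delta_i(V)\ge\tfrac14\,\mathbb E\big[(1-d_{\rm TV}(v_X,v_{X'}))\,h^2(t,t')\big].\tag{18}$$
Inequality (18) uses only that $X$ and $X'$ both have law $\mu_i$. Since $h^2\le2$, it implies $\mathbb Eh^2(t,t')\le8\delta_i(V)+2\omega$.

Let $\ell=2+\ln(2/\eta)$. For $a,b\in[\eta,2]$, inequality (9) and its symmetric version give
$$\varphi(a,b)\le\varphi(a,b)+\varphi(b,a)=(a-b)\ln(a/b)\le2\ell(\sqrt a-\sqrt b)^2.$$
Also $\varphi(t_y,b)-\varphi(t_y+\eta,b)\le\int_0^\eta\ln(2/x)\,dx\le\ell\eta$. The normalization of $(t_y'+\eta)_y$ is a randomized decoder for $W$, so fact (a) and (8) yield
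$$\delta_i(W)\le\mathbb E\sum_y\varphi(t_y,t_y'+\eta)\le\ell\big(2\,\mathbb Eh^2(t,t')+n\eta\big).$$
Combining the two estimates proves the lemma. □

*Proof of (4).* Since $\lambda_i\mu_i\le\mu_{\boldsymbol\lambda}$, the exceptional events of Lemma 9 have probability $O(\xi_i)$ in environment $i$.

*Lower bound.* Apply Lemma 10 with $V=Z$ and $W=\bar Y^k$, where $k=\lceil\beta\ln^5\beta\rceil$. Let $\hat T$ be the empirical law of the sample, and put $u=1/(4\beta\ln^{7/2}\beta)$. By the method of types, for large $\beta$,
$$\Pr\big(\mathrm{KL}(\hat T\|\bar T(X))>u\big)\le(k+1)^n\exp(-ku)\le\eta.$$
The same holds for $X'$, because $(X',W)$ has the law of $(X,W)$. Outside an event of probability $O(\xi_i)$, both inputs therefore lie in $\Omega$ and $h^2(\bar T(X),\bar T(X'))\le4u$. By (16), $\omega=O(\xi_i)$. Hence $\Phi_i(k)\le C\ln\beta\,(\delta_i(e)+\xi_i)$.

*Upper bound.* Apply Lemma 10 with $W=Z$ and $V=\bar Y^l$, where $l=\lfloor\beta/\ln^2\beta\rfloor$. By (15), we have $h^2(\bar T(X),\bar T(X'))\le4M/\beta$ outside an event of probability $O(\xi_i)$. In that case, for large $\beta$,
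$$d_{\rm TV}\big(\bar T(X)^{\otimes l},\bar T(X')^{\otimes l}\big)\le\sqrt{4Ml/\beta}\le\tfrac12.$$
Again $\omega=O(\xi_i)$, and $\delta_i(e)\le C\ln\beta\,(\Phi_i(l)+\xi_i)$. □

### A.5 Achievability and separation

Write $D=\mathcal D(e^\star)$, and let $Z$ be the code of $e^\star$.

*Proof of (5).* Here all environments share one input law. The vectors $(I(X;Z')+\beta\delta_i(Z'))_{i\in[m]}$ of finite-rate codes $Z'$ form a convex set, by time sharing with a coin included in the code. This set is disjoint from the open convex set $\{v:\max_iv_i<F_\beta^\star\}$. A separating hyperplane gives a probability vector $\alpha$ with $G_{\beta\alpha}^\star\ge F_\beta^\star$, where the targets are the $p_i$ with $\alpha_i>0$. By Lemma 8,
$$F_\beta^\star\le G^\star_{\theta\beta\alpha}+mn\frac{1-\theta}\theta\le F_\beta(e^\star)-(1-\theta)\beta D+mn\frac{1-\theta}\theta.$$
Thus $\beta D\le mn/\theta+\varepsilon/(1-\theta)$. Optimizing over $\theta$ proves (5). □

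*Proof of (6).* Constants now depend only on $m,n$, and $\beta$ is large. We use that, for $b\ge a\ge0$ and $b>0$,
$$\varphi(a,b)\le(b-a)^2/b\le4(\sqrt b-\sqrt a)^2.\tag{19}$$
Fix versions of all $p_i$, and of the Bayes decoders $q_i$ of $e^\star$, that are defined everywhere.

*A fixed quantizer.* Record the integers $\lceil\sqrt{\beta p_i(y\mid x)}\rceil$ for all $i,y$. For each $i$, they form a lattice point within distance $\sqrt n$ of the sphere of radius $\sqrt\beta$ in $\mathbb R^n$. Comparison with the volume of a spherical shell shows that there are $O(\beta^{(n-1)/2})$ such points. The code therefore takes values in a set of log-cardinality
$$R_0\le\tfrac12m(n-1)\ln\beta+O(1).$$
Decode by squaring the integers, dividing by $\beta$ and normalizing. By (8) and (19), the KL loss is at most $4n/\beta$ for every $x$ and $i$.

*A refinement of $e^\star$.* Let $\kappa=1/\ln\beta$. Let $\Gamma$ consist of $0$ and the numbers $\pm\beta^{-1/2}(1+\kappa)^j$, $j\geq0$, up to the first with absolute value at least $1$. Then $|\Gamma|=O(\ln^2\beta)$. Round each residual
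$$r_{iy}=\sqrt{p_i(y\mid X)}-\sqrt{q_i(y\mid Z)}$$
upward to $r_{iy}'\in\Gamma$. Then $0\le r_{iy}'-r_{iy}\le\max\{\kappa|r_{iy}|,\beta^{-1/2}\}$. From $(Z,r')$, decode by normalizing the numbers $(\sqrt{q_i(y\mid Z)}+r_{iy}')^2$. By (8) and (19), the KL loss is at most
$$4\kappa^2\,\mathrm{KL}\big(p_i(\cdot\mid X)\,\|\,q_i(Z)\big)+4n/\beta.$$

*Switching.* Choose an environment $j$ with $\delta_j(e^\star)=D$. Let $\rho_j$ be its code marginal, and put $\iota(x)=\mathrm{KL}(e_x^\star\|\rho_j)$. Define $e'$, with code $Z'$, to use the refinement if $\iota(x)\le R_0$ and the fixed quantizer otherwise. It also outputs a flag recording this choice. The decoders above give
$$\mathcal D(e')\le4\kappa^2D+4n/\beta.$$
As reference law, take the equal mixture of $\rho_j\otimes\mathrm{Unif}(\Gamma^{mn})$ and the uniform law on the quantizer outputs, each with its flag. For every $i$, fact (a) gives
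$$\begin{aligned}I_i(X;Z')&\le\mathbb E_{\mu_i}\min\{\iota,R_0\}+mn\ln|\Gamma|+\ln2\\&\le I_j(X;Z)+\tau R_0+O(\ln\ln\beta).\end{aligned}$$
The second line uses $0\le\min\{\iota,R_0\}\le R_0$, $d_{\rm TV}(\mu_i,\mu_j)\le\tau$ and $\mathbb E_{\mu_j}\iota=I_j(X;Z)$.

Now $I_j(X;Z)+\beta D\le F_\beta(e^\star)\le F_\beta(e')+\varepsilon$. Cancelling the finite term $I_j(X;Z)$ leaves
$$(1-4\kappa^2)\beta D\le\tau R_0+O(\ln\ln\beta)+\varepsilon.$$
For large $\beta$ we have $(1-4\kappa^2)^{-1}\le1+8\kappa^2\le2$ and $\kappa^2R_0=O(1)$. This proves (6). □

*Proof of Theorem 3(iii).* Apply the lower bound in (4) with $A=1$, and maximize over $i$. Since $a<\min\{1,a'\}$, we obtain $\mathcal D(e_\beta)\ge c'\beta^{-a}\ln^{-6}\beta$ for some $c'>0$ and all large $\beta$. By (6), $\mathcal D(e_\beta^\star)=O(\ln\beta/\beta)$. Dividing gives the claim. □

### A.6 Optimality

Let $d=n-1$, and let $B$ be a closed $d$-dimensional ball in the interior of $\Delta$. Let $\mathcal I(t)$ be the Fisher information matrix of one label, and define
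$$C_B=\int_B\sqrt{\det\mathcal I(t)}\,dt,\qquad\nu(dt)=\frac{\mathbf 1_B(t)\sqrt{\det\mathcal I(t)}\,dt}{C_B},\qquad\Lambda(b)=\frac d2\ln\frac b{2\pi}+\ln C_B.$$

**Lemma 11** (A smooth source)**.** *Let $X\sim\nu$ and $P(Y\in\cdot\mid X)=X$. The code consisting of $l$ independent labels has rate $\Lambda(l)-d/2+o(1)$ and distortion $(d/2+o(1))/l$. Moreover, uniformly over encoders, as $b\to\infty$,*
$$I(X;Z)+b\,I(X;Y\mid Z)\ge\Lambda(b)-o(1).\tag{20}$$

*Proof.* The expansion of the rate $R_l$ is the theorem of Clarke & Barron (1994) for Jeffreys' prior on a compact interior set, applied to the categorical family. The distortion equals $R_{l+1}-R_l$ and is nonincreasing in $l$. It therefore lies between the averages of these increments over $[l,l/\theta]$ and over $[\theta l,l]$. Letting $l\to\infty$ and then $\theta\uparrow1$ gives its stated asymptotics.

For (20), Lemma 6 and Jensen's inequality bound the left side below by
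$$-\ln\sup_q\int\exp(-b\,\mathrm{KL}(t\|q))\,\nu(dt).$$
Fix a compact neighborhood of $B$ in the interior of $\Delta$. For $q$ outside it, the integral is exponentially small, uniformly, by Pinsker's inequality. For $q$ inside it, the region $\|t-q\|>b^{-2/5}$ contributes at most $\exp(-cb^{1/5})$. On the remaining region, uniformly,
$$b\,\mathrm{KL}(t\|q)=\tfrac b2(t-q)^\top\mathcal I(q)(t-q)+o(1),\qquad\det\mathcal I(t)=(1+o(1))\det\mathcal I(q).$$
Gaussian integration bounds the supremum by $(1+o(1))(2\pi/b)^{d/2}/C_B$. □

*Proof of Proposition 4.* Parts (a) and (b): Let all environments equal the source of Lemma 11. Then $F_\beta=L_\beta$ and $\Phi(k)\sim d/(2k)$, which is (b). By the same lemma, $\lceil\beta\rceil$ independent labels form an $o(1)$-minimizer. For this code,
$$I(X;Z\mid\bar Y^k)=R_{k+\lceil\beta\rceil}-R_k\to\tfrac d2\ln(1+s).$$

Part (c): Let $X=(X_1,\dots,X_m)\sim\nu^{\otimes m}$ in every environment, and let $p_i(\cdot\mid x)=x_i$. Independence gives $I(X;Z)\ge\sum_iI(X_i;Z)$, and $\delta_i$ depends only on the law of $(X_i,Z)$. By (20),
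$$F_\beta(e)\ge\sum_i\Big[I(X_i;Z)+\frac\beta m\delta_i(e)\Big]\ge m\Lambda(\beta/m)-o(1).$$
Drawing $\lceil\beta/m\rceil$ labels from each $X_i$ attains this value up to $o(1)$. Hence $F_{\gamma\beta}^\star-F_\beta^\star\to\frac{md}2\ln\gamma$ for fixed $\gamma>1$. Any $o(1)$-minimizer satisfies
$$F_{\gamma\beta}^\star\le F_\beta^\star+o(1)+(\gamma-1)\beta\mathcal D(e_\beta^\star).$$
Let $\beta\to\infty$ and then $\gamma\downarrow1$.

Part (d): Add a point $*$, with arbitrary labeling laws, to the source of part (c). Keep $\mu_i=\nu^{\otimes m}$ for $i<m$. Let $\mu_m$ put mass $\tau$ on $*$ and equal $(1-\tau)\nu^{\otimes m}$ elsewhere. The largest total variation distance between marginals is then $\tau$.

Write $\delta_i^0$ for distortions under $\nu^{\otimes m}$. Then $\delta_i=\delta_i^0$ for $i<m$, and fact (a) gives $\delta_m\ge(1-\tau)\delta_m^0$. For $c>0$, put
$$b_c=\frac{(1-\tau)d\,\beta}{2c\ln\beta},\qquad\Psi(c)=(m-1)\Lambda\Big(\frac\beta{m-1}\Big)+\Lambda(b_c)-\frac d2.$$
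Fix $0<c<c'<\tau md/2$. If $\beta\delta_m(e)\le c\ln\beta$, then $b_c\delta_m^0\le d/2$. Average the Lagrangians of environments $i<m$ and use (20), with all informations computed under $\nu^{\otimes m}$:
$$F_\beta(e)\ge\sum_{i<m}\Big[I(X_i;Z)+\frac\beta{m-1}\delta_i^0\Big]+I(X_m;Z)\ge\Psi(c)-o(1).\tag{21}$$

Now consider the code that draws $\lceil\beta/(m-1)\rceil$ labels from each $X_i$ with $i<m$, draws $\lceil b_{c'}\rceil$ labels from $X_m$, and uses a separate symbol for $*$. By Lemma 11, its Lagrangian in each environment $i<m$ is
$$\Psi(c')+o(1)=\big(md/2+o(1)\big)\ln\beta.$$
In environment $m$, its rate is $H_b(\tau)$ plus $1-\tau$ times its rate under $\nu^{\otimes m}$, and its distortion is $(1-\tau)\delta^0_m$. Its Lagrangian there is $\big((1-\tau)md/2+c'+o(1)\big)\ln\beta$, which is smaller for large $\beta$. Consequently,
$$F_\beta^\star\le\Psi(c')+o(1)=\Psi(c)-\tfrac d2\ln(c'/c)+o(1).$$
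By (21), every family of $o(1)$-minimizers has $\beta\delta_m>c\ln\beta$ for all large $\beta$. Letting $c\uparrow\tau md/2$ gives the lower bound, and (6) gives the matching upper bound. □

### A.7 Generic pooling weights

*Proof of Proposition 5.* Consider a triple $(i,x,x')$ with $\mu_i(x),\mu_i(x')>0$ and $p_i(\cdot\mid x)\ne p_i(\cdot\mid x')$. The vector $\bar T(x)-\bar T(x')$ is a rational function of $\boldsymbol\lambda$. As $\lambda_i\to1$, it tends to $p_i(\cdot\mid x)-p_i(\cdot\mid x')\ne0$, so its zero set is Lebesgue-null. There are countably many such triples. Outside the union of their zero sets, each $p_i(\cdot\mid x)$ is a function of $\bar T(x)$ on the support of $\mu_i$. Hence $I_i(X;Y\mid\bar T(X))=0$ for every $i$. □
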